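# Adaptive Data Splitting in Cyclic Federated Learning: When Shared Clients Can Cancel the Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with cyclic participation, a well-connected client may join several groups and split its data among them. We ask whether this split can be chosen to cancel the drift caused by differences between the groups. We consider one gradient step per round and a local rule: after each cycle, a client shifts every sample towards the rounds that increased its loss.

For smooth convex losses with a strongly convex average, and with fractional sample weights allowed, we prove a dichotomy. If some split makes all group gradients vanish at the optimum, the rule converges linearly to the optimum with a constant step size. Otherwise, no splitting rule makes the full sequence of server models converge to it with a constant step size. When the data must be partitioned, the error is controlled by the heterogeneity of the best split plus a rounding term.

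A balancing split exists whenever the heterogeneity is at most a weighted edge expansion of the graph of overlaps. If each group has an unshared client, this threshold is sharp within a factor of four in the worst case. Linear convergence extends to smooth non-convex Polyak–Łojasiewicz objectives if, along the trajectory, the shared gradients are bounded and the heterogeneity is at most half a fixed positive lower bound on the expansion.

# Chapter 1: Introduction

Federated learning (FL) trains a model on data that stay with the clients [2]. Since only a few devices can transmit at once, clients are often arranged in groups that become active in a fixed cycle [3, 4]. Each group pulls the model towards its own data. With a constant step size the model therefore oscillates. Tuning the step size gives an error of order $1/I^2$ after $I$ cycles, up to logarithms, for Polyak–Łojasiewicz (PL) objectives [3].

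Agrawal [1] proposed that clients with good links should join several groups and use a different part of their data in each. That work treats splitting as a way to save computation. Its convergence bound depends on the sizes of the parts and not on which samples they contain.

## 1.1 Motivation

Suppose that one group of traffic cameras records mostly by day and another mostly by night. A camera that belongs to both groups holds images of both kinds. If it splits them at random, the groups remain as different as before. If it uses its night images in the day round and its day images in the night round, the rounds become alike. The global objective does not change, because each image still counts once per cycle.

In general, the right split depends on the unknown optimum, on the private data of other clients, and on the choices of the other shared clients. It is not clear that it exists or that the clients can find it.

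## 1.2 Contribution

We ask two questions. **(Q1)** Can shared clients remove the drift just by choosing how to split their own data? **(Q2)** How much overlap does this take? As in the analysis of [1], each round is one gradient step.

For (Q1), we give a rule in which each client looks only at its own losses. The server update and the uploads keep their form.

- For smooth convex losses with a strongly convex average, the rule with fractional weights converges linearly whenever a balancing split exists. If none exists, then under every rule some model in each cycle is at a distance from the optimum at least proportional to the (small) step size (Theorem 1).
- With true partitions, or with smooth non-convex losses and bounded shared gradients, the error bounds involve the heterogeneity of the best split in place of the given one. Partitions add a rounding term (Theorems 1 and 2).

For (Q2), we define an edge expansion $h$ of the overlap graph.

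- Heterogeneity at most $h$ can always be balanced. If every group has an unshared client, heterogeneity above $4h$ cannot be balanced in the worst case (Theorem 3).
- Heterogeneity uniformly at most $h/2$ gives linear convergence for smooth PL objectives with bounded shared gradients, again with fractional weights (Theorem 4).

# Chapter 2: Related Work

Cho et al. [3] analyse cyclic participation with disjoint groups, and Agrawal [1] extends the setting to overlapping groups with a fixed split. With one step per round and fully participating groups, both are incremental gradient methods; see [5] and the survey [6].

One line of work improves such methods by reordering fixed components. GraB [7] chooses the order from observed gradients. Suitable orders give exponential convergence in dimension one [8]. In general, however, no choice of orders with a constant step size beats $1/I^2$ in the worst case [8, 9]. Those lower bounds do not apply here, since moving data between rounds changes the components themselves.

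A second line corrects the update with stored gradients, as in incremental aggregated gradients [10], SCAFFOLD [11] and its periodic variant [12]. These methods need no overlap, and we do not claim to improve their complexity. Our question is what the uncorrected method can achieve. Incremental methods are known to tolerate constant steps when all component gradients vanish at the solution [13]. Here that property fails initially and has to be created by the clients. Publishing a common data set also reduces heterogeneity [14], whereas our data never leave their owners.

Scoring a sample by the increase in its loss comes from maximally interfered retrieval, a replay heuristic in continual learning [15]. Online learning has also been used to reduce the variance of importance sampling [16]. Our proofs use the online gradient inequality of Zinkevich [17] and standard one-cycle estimates [5]. To our knowledge, neither a splitting rule with exact linear convergence nor a criterion for when one exists has been given before.

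# Chapter 3: Proposed Methodology

## 3.1 Problem Formulation

There are $M$ clients with disjoint finite data sets $\mathcal B_m$. A sample $\xi\in\mathcal B_m$ has weight $p_\xi=1/(M|\mathcal B_m|)$ and a continuously differentiable loss $\ell_\xi$ on $\mathbb R^d$. We minimize

$$F(w)=\sum_\xi p_\xi\,\ell_\xi(w),\qquad F^*=\inf F>-\infty .$$

The groups $\sigma(1),\dots,\sigma(K)$ cover the clients and may overlap. For $\xi\in\mathcal B_m$, let $S_\xi=\{k:m\in\sigma(k)\}$. The sample and its client are *shared* if $|S_\xi|\ge2$. We assume that some client is shared.

A *split* $X$ assigns to each sample a probability vector $X_\xi=(X_{\xi k})_k$ supported on $S_\xi$. It is a *partition* if all entries are 0 or 1. The *even split* $U$ has $U_{\xi k}=1/|S_\xi|$ on $S_\xi$.

Fix a cap $\Lambda\in[2,K]$, and let $\mathcal X$ be the polytope of splits with $X_{\xi k}\le\Lambda/|S_\xi|$. The choice $\Lambda=K$ allows all splits. A smaller cap prevents data from piling up in one round.

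The objective of round $k$ is

$$f_k^X=K\sum_\xi p_\xi X_{\xi k}\,\ell_\xi,\qquad\text{so that}\qquad \frac1K\sum_{k=1}^K f_k^X=F\quad\text{for every split }X. \tag{3.1}$$

If the split $Y$ is used in cycle $i$, the server computes

$$w^{(i,k)}=w^{(i,k-1)}-\eta\nabla f_k^{Y}(w^{(i,k-1)}),\quad k=1,\dots,K,\qquad w^{(i+1,0)}=w^{(i,K)}. \tag{3.2}$$

Each active client uploads one vector, its part of this gradient. For a partition, (3.2) is the size-weighted update analysed in [1, Lemma 1], up to a rescaling of $\eta$.

For $v=(v_1,\dots,v_K)$, put $\|v\|_K^2=\frac1K\sum_k\|v_k\|^2$, and write $\nabla f^X=(\nabla f_k^X)_k$. The *residuals* of a split are $r_k^X(w)=\nabla f_k^X(w)-\nabla F(w)$. They sum to zero, so

$$\|\nabla f^X(w)\|_K^2=\|\nabla F(w)\|^2+\|r^X(w)\|_K^2. \tag{3.3}$$

We call $X$ *balanced at $w$* if $r^X(w)=0$.

| Notation | Description |
|---|---|
| $\gamma=K\eta$ | Step size of a whole cycle |
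| $\alpha(w)=\max_k\lVert r_k^U(w)\rVert$ | Heterogeneity under the even split |
| $\theta=\max_k K\sum_{\xi\text{ shared}}p_\xi U_{\xi k}$ | Largest weight of shared data in a round |
| $\lVert X\rVert_{\mathcal X}^2=\sum_\xi p_\xi\lvert S_\xi\rvert\,\lVert X_\xi\rVert^2$ | Norm used for distances between splits |
| $D=\sqrt{2\Lambda\theta}$ | Bound on the diameter of $\mathcal X$ |

*Table 3.1: Notation.*

The diameter bound holds because $\|X_\xi-Z_\xi\|^2\le 2\Lambda/|S_\xi|$ and the shared samples have total weight at most $\theta$.

## 3.2 Adaptive Data Splitting

> **Algorithm 1: Cyclic training with adaptive splitting**
>
> **Input:** model $w^{(0,0)}$ and step sizes $\eta,\beta>0$. Set $X=U$.
>
> **For** $i=0,1,2,\dots$:
>
> 1. Set $Y=X$ (*Option Weights*), or let each shared client round its rows of $X$ to a partition $Y$ (*Option Partition*).
> 2. Run the $K$ rounds (3.2).
> 3. For each shared sample, its owner computes $\Delta_{\xi k}=\ell_\xi(w^{(i,k)})-\ell_\xi(w^{(i,k-1)})$ for $k\in S_\xi$, and sets
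> $$X_\xi\leftarrow\Pi_\xi\Big(X_\xi+\frac{\beta}{\eta|S_\xi|}\,\Delta_\xi\Big).$$
> Here $\Pi_\xi$ is the Euclidean projection onto the capped probability vectors on $S_\xi$.

Option Partition uses the dependent rounding of Gandhi et al. [18]. Given values in $[0,1]$ on the edges of a bipartite graph, it returns random values in $\{0,1\}$ with three properties:

- Expectations are preserved.
- The sum at each vertex is the floor or the ceiling of the original sum.
- Two edges at the same vertex have non-positive covariance.

Each client applies it independently to the graph joining its samples to its groups.

The rule has local costs. A shared client stores $|S_\xi|$ numbers per sample and evaluates its losses before and after each of its rounds. This takes at most one extra download per participation. Option Partition computes each sample gradient once per cycle. Option Weights may compute it in each of the client's rounds.

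# Chapter 4: Theoretical Analysis of Splitting Strategies

## 4.1 Convergence Theorems

In both assumptions, $X$ ranges over $\mathcal X$ and, under Option Partition, over the possible outcomes of the rounding.

**Assumption 1.** *Every $f_k^X$ is $L$-smooth. There is a convex set $\mathcal W$ containing the iterates on which $\|\nabla\ell_\xi\|\le G$ for every shared $\xi$.*

**Assumption 2.** *Every $f_k^X$ is convex, and $F$ is $\mu$-strongly convex with minimizer $w^*$.*

For example, $L=(\Lambda+1)L_0$ works if the losses are $L_0$-smooth, the even split gives all rounds equal weight, and each client has at least as many samples as groups. Under Assumption 2, a suitable bounded $\mathcal W$ always exists (Remark 1), so least squares is covered.

Algorithm 1 is always run with

$$\gamma L\le\frac1{12},\qquad \beta\le\frac1{2\theta G^2}. \tag{4.1}$$

Set $\nu^2=0$ for Option Weights and $\nu^2=2KG^2\sum_{\xi\text{ shared}}p_\xi^2$ for Option Partition. With $N$ equally weighted samples in total, $\nu^2\le2\theta G^2K/N$.

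**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\alpha_*=\min_{Z\in\mathcal X}\|r^Z(w^*)\|_K$. There is a constant $H>0$, independent of the initial model and the step sizes, for which the following hold with $\rho=\min\{\gamma\mu/3,\ \beta/(16H^2)\}$.*

*(a) Algorithm 1 satisfies*

$$\mathbb E\|w^{(I,0)}-w^*\|^2\le(1-\rho)^I\Big(2\|w^{(0,0)}-w^*\|^2+\frac{4\gamma^3LD^2}{\beta}\Big)+\frac{32\gamma^3L}{\rho}\,(\alpha_*^2+\nu^2).$$

*(b) If $\alpha_*=0$, Option Weights gives $\max_{0\le k\le K}\|w^{(i,k)}-w^*\|^2=O((1-\rho)^i)$.*

*(c) Run (3.2) with arbitrary splits $Y_i\in\mathcal X$ and step sizes $\eta_i>0$, possibly chosen with full knowledge of the problem. Then in every cycle*

$$\max_{0\le k\le K}\|w^{(i,k)}-w^*\|\ge\frac{\eta_i\,\alpha_*}{2+\eta_iL}.$$

Thus, if any rule with splits in $\mathcal X$ makes all server models converge to $w^*$ at a constant step size, Algorithm 1 does so linearly. If $\alpha_*>0$, part (c) also excludes linear convergence of the full sequence whenever $\sum_i\eta_i=\infty$.

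For small $\gamma$, the last term in (a) is $96\gamma^2(L/\mu)(\alpha_*^2+\nu^2)$. This has the form of the usual incremental gradient error [5], evaluated at the best split.

**Theorem 2.** *Let Assumption 1 hold, and put $\alpha_{\mathcal W}=\inf_{Z\in\mathcal X}\sup_{w\in\mathcal W}\|r^Z(w)\|_K$. Then Algorithm 1 satisfies*

$$\frac1I\sum_{i<I}\mathbb E\|\nabla F(w^{(i,0)})\|^2\le\frac{4(F(w^{(0,0)})-F^*)}{\gamma I}+\frac{4\gamma^2L^2D^2}{\beta I}+16\gamma^2L^2(\alpha_{\mathcal W}^2+\nu^2).$$

We need three lemmas about a single cycle, which are proved in the Appendix. Write $w_0,\dots,w_K$ for its models, $X$ and $X^+$ for the split before and after Step 3, and $Y$ for the split used. Put

$$g_k=\nabla f_k^Y(w_{k-1}),\qquad q=\|g\|_K,\qquad e=\|\nabla f^Y(w_0)-\nabla f^X(w_0)\|_K .$$

The convex hull of $w_0,\dots,w_K$ has diameter at most $\eta\sum_k\|g_k\|\le\gamma q$. Passing through $w_0$ therefore gives, for any points $y_k$ in this hull,

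$$\big\|(\nabla f_k^X(y_k))_k-g\big\|_K\le e+2\gamma Lq. \tag{4.2}$$

The first lemma is the main step. Whenever the round gradients are much larger than a split $Z$ would make them, the update moves towards $Z$.

**Lemma 1.** *Under Assumption 1, for every $Z\in\mathcal X$ and $y\in\{w_0,w_K\}$,*

$$\|X^+-Z\|_{\mathcal X}^2\le\|X-Z\|_{\mathcal X}^2-\frac\beta2q^2+4\beta\big(e^2+\|\nabla f^Z(y)\|_K^2\big).$$

**Lemma 2.** *Assumption 1 implies (a). Assumptions 1 and 2 imply (b), and imply (c) for every split $Z$ that they cover.*

*(a) $F(w_K)\le F(w_0)-\frac\gamma2\|\nabla F(w_0)\|^2+\frac12\gamma^3L^2q^2$.*

*(b) $\|w_K-w^*\|^2\le\|w_0-w^*\|^2-2\gamma(F(w_K)-F^*)+\gamma^3Lq^2$.*

*(c) $\|\nabla f^Z(w)-\nabla f^Z(w^*)\|_K^2\le2L(F(w)-F^*)$ for all $w$.*

**Lemma 3.** *Under Assumption 1, $\mathbb E[e^2\mid w_0,X]\le\nu^2$.*

*Proof of Theorem 1.* The map $Z\mapsto r^Z(w^*)=\nabla f^Z(w^*)$ is linear. The image of $\mathcal X$ is compact and convex, so it has a unique point $r^*$ of least norm. Let $\mathcal X^*=\{Z\in\mathcal X:r^Z(w^*)=r^*\}$.

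Hoffman's theorem [19] bounds the distance to a non-empty polyhedron by a constant times the violation of its defining constraints. Hence there is $H>0$ with

$$\operatorname{dist}(X,\mathcal X^*)\le H\|r^X(w^*)-r^*\|_K\le H\|r^X(w^*)\|_K\qquad(X\in\mathcal X). \tag{4.3}$$

The second inequality holds because $\langle r^*,r^X(w^*)-r^*\rangle\ge0$.

Fix a cycle. Let $\delta,\delta_+$ be the distances of $X,X^+$ from $\mathcal X^*$, and let $\Phi=F(w_K)-F^*$. Apply Lemma 1 with $y=w_K$ and with $Z$ the point of $\mathcal X^*$ nearest to $X$. Lemma 2(c) gives $\|\nabla f^Z(w_K)\|_K^2\le2\alpha_*^2+4L\Phi$, so

$$q^2\le\frac2\beta(\delta^2-\delta_+^2)+8e^2+16\alpha_*^2+32L\Phi. \tag{4.4}$$

By (4.3), Lemma 2(c) and (4.2), we also have $\delta/H\le\frac76q+e+\sqrt{2L\Phi}$. Cauchy–Schwarz gives

$$\frac{\delta^2}{4H^2}\le q^2+e^2+2L\Phi. \tag{4.5}$$

Adding twice (4.4) to (4.5) yields

$$q^2\le\frac4\beta\Big[\Big(1-\frac{\beta}{16H^2}\Big)\delta^2-\delta_+^2\Big]+17e^2+32\alpha_*^2+66L\Phi .$$

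Insert this in Lemma 2(b), and use $66\gamma^2L^2\le1$ and $\Phi\ge\frac\mu2\|w_K-w^*\|^2$:

$$\Big(1+\frac{\gamma\mu}2\Big)\|w_K-w^*\|^2+\frac{4\gamma^3L}\beta\delta_+^2\le\|w_0-w^*\|^2+(1-\rho)\frac{4\gamma^3L}\beta\delta^2+32\gamma^3L(\alpha_*^2+e^2).$$

Define $V_i=(1+\gamma\mu/2)\|w_0-w^*\|^2+4\gamma^3L\delta^2/\beta$ at the start of cycle $i$. Since $(1+\gamma\mu/2)^{-1}\le1-\gamma\mu/3$, we obtain

$$V_{i+1}\le(1-\rho)V_i+32\gamma^3L(\alpha_*^2+e^2).$$

Taking expectations with Lemma 3 and unrolling proves (a).

In (b) we have $\alpha_*=e=0$, so $V_i\le(1-\rho)^iV_0$. Inequality (4.4) and $\Phi\le\frac L2\|w_K-w^*\|^2$ then give $q^2=O((1-\rho)^i)$. The claim follows from $\|w_k-w^*\|\le\|w_0-w^*\|+\gamma q$.

For (c), let $R=\max_k\|w_k-w^*\|$. Then $\|g_k\|\le2R/\eta_i$, and so $\alpha_*\le\|\nabla f^{Y_i}(w^*)\|_K\le(2/\eta_i+L)R$. ∎

*Proof of Theorem 2.* Fix $Z\in\mathcal X$ and let $a=\sup_{\mathcal W}\|r^Z\|_K$. Lemma 1 with $y=w_0$ and (3.3) give

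$$q^2\le\frac2\beta\big(\|X-Z\|_{\mathcal X}^2-\|X^+-Z\|_{\mathcal X}^2\big)+8\big(e^2+a^2+\|\nabla F(w_0)\|^2\big).$$

Lemma 2(a) gives $\|\nabla F(w_0)\|^2\le\frac2\gamma(F(w_0)-F(w_K))+\gamma^2L^2q^2$. Substitute the first inequality into the second, and absorb the gradient term using $8\gamma^2L^2\le\frac12$. Then sum over the cycles, apply Lemma 3, and take the infimum over $Z$. ∎

**Remark 1.** Under Assumption 2, the gradient bound in Assumption 1 is automatic. Let $\bar\alpha$ be the maximum of $\|r^Y(w^*)\|_K$ over all splits. Lemma 2 does not use $G$. Its part (c) gives $q\le\gamma Lq+\sqrt{2L\Phi}+\bar\alpha$, hence $q^2\le5L\Phi+3\bar\alpha^2$. Part (b) then gives

$$(1+\gamma\mu/2)\|w_K-w^*\|^2\le\|w_0-w^*\|^2+3\gamma^3L\bar\alpha^2 .$$

So all iterates lie in a ball that does not depend on the splits or on $\beta$, and this ball serves as $\mathcal W$.

**Remark 2.** The proof of Theorem 1(c) applies to any family of splits with $L$-smooth round objectives. There are finitely many partitions, so they cannot give the conclusion of (b) unless one of them is exactly balanced at $w^*$. Fractional weights are therefore needed in general.

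## 4.2 Impact of the Overlap Pattern

We now ask when a balanced split exists. Fix a point $w$. For each set $S$ of at least two groups, define the *spread*

$$s_S=\min_{\|u\|=1}\ \sum_{\xi:\,S_\xi=S}p_\xi\,|\langle u,\nabla\ell_\xi(w)\rangle| .$$

It is positive exactly when the gradients in the sum span $\mathbb R^d$. The *overlap graph* has the groups as vertices. Its edge weights and expansion are

$$c_{kl}=K\sum_{S\ni k,l}\frac{s_S}{|S|(|S|-1)},\qquad h(w)=\min_{\emptyset\ne A\subsetneq[K]}\frac{K\,c(A,A^c)}{2|A||A^c|},$$

where $c(A,A^c)=\sum_{k\in A,\,l\notin A}c_{kl}$.

**Theorem 3.**

*(a) If $\alpha(w)\le h(w)$, some split in $\mathcal X$ is balanced at $w$.*

*(b) Fix groups that each contain an unshared client. Prescribe any spreads $s_S\ge0$ for the sets $S$ that occur, and let $h$ be the resulting expansion. For every $\alpha>4h$ there are losses on $\mathbb R$ that satisfy Assumptions 1 and 2, have these spreads and $\alpha(w^*)=\alpha$, and admit no split balanced at $w^*$.*

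With a margin in (a), the rule can follow a balanced split that changes with the model. Convexity is then unnecessary.

**Theorem 4.** *Let Assumption 1 hold. Suppose that $h(w)\ge h>0$ and $\alpha(w)\le h/2$ for all $w\in\mathcal W$. Put $\chi=\beta h^2/(4KD^2)$, and run Option Weights with $\gamma L\le\chi\sqrt K/24$. With $C_0=F(w^{(0,0)})-F^*+4\gamma^3L^2D^2/\beta$,*

$$\frac1I\sum_{i<I}\|\nabla F(w^{(i,0)})\|^2\le\frac{4C_0}{\gamma I}.$$

*If also $\frac12\|\nabla F\|^2\ge\mu(F-F^*)$ on $\mathcal W$, then*

$$F(w^{(I,0)})-F^*\le\big(1-\min\{\gamma\mu/2,\ \chi/16\}\big)^I\,C_0 .$$

Unlike [1, Theorem 1], this bound has no term that persists as $I\to\infty$. The proofs use two further lemmas, also proved in the Appendix.

**Lemma 4.** *If $\sum_kv_k=0$ and $\max_k\|v_k\|\le h(w)$, there is $Z\in\mathcal X$ with $r^Z(w)=r^U(w)+v$.*

**Lemma 5.** *If $h(w)\ge h>0$ and $\alpha(w)\le h/2$, every $X\in\mathcal X$ is within distance $(2D/h)\max_k\|r_k^X(w)\|$ of a split in $\mathcal X$ that is balanced at $w$.*

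*Proof of Theorem 3.* Part (a) is Lemma 4 with $v=-r^U(w)$.

For (b), let $A$ attain the minimum defining $h$, with $|A|\le K/2$. Consider a set $S$ that occurs, and put $n=|S|$, $j=|S\cap A|$ and $p_S=\sum_{\xi:S_\xi=S}p_\xi$. Give its samples the loss $\pm(s_S/p_S)w$, with the plus sign exactly when $j\le n/2$.

Give the unshared samples of group $k$ the loss $w^2/2+b_kw$. Choose $b_k$ so that $(f_k^U)'(0)$ equals $\alpha$ for $k\in A$ and $-\alpha|A|/|A^c|$ otherwise. Both assumptions hold, $w^*=0$ and $\alpha(0)=\alpha$.

Let $Z$ be any split, and let $t\in[0,1]$ be the fraction of $p_S$ that it places in $A$. The samples with $S_\xi=S$ contribute to $\sum_{k\in A}(r_k^Z(0)-r_k^U(0))$ the amount

$$\pm Ks_S\Big(t-\frac jn\Big)\ \ge\ -Ks_S\frac{\min(j,n-j)}n\ \ge\ -2Ks_S\frac{j(n-j)}{n(n-1)} .$$

Summing over $S$ gives

$$\sum_{k\in A}r_k^Z(0)\ge\alpha|A|-2c(A,A^c)\ge(\alpha-4h)|A|>0 .$$

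Hence $Z$ is not balanced. ∎

*Proof of Theorem 4.* Taking $A=\{k\}$ shows that $h\le\sum_{l\ne k}c_{kl}\le\theta G$, so $\chi\le1/K$. Put $B=2D/h$, so that $KB^2=\beta/\chi$.

Let $\delta$ be the distance from $X$ to the splits in $\mathcal X$ balanced at $w_0$, attained at $Z$. Let $\delta_+$ be the distance from $X^+$ to those balanced at $w_K$. Lemma 5 and (3.3) give

$$\delta\le B\sqrt K\,\|\nabla f^X(w_0)\|_K\le B\sqrt K(1+\gamma L)q,$$

and hence $\chi\delta^2\le2\beta q^2$. Since $e=0$ and $Z$ is balanced at $w_0$, Lemma 1 yields

$$\|X^+-Z\|_{\mathcal X}^2\le\Big(1-\frac\chi8\Big)\delta^2-\frac\beta4q^2+4\beta\|\nabla F(w_0)\|^2 .$$

Each $r_k^Z$ is $2L$-Lipschitz and vanishes at $w_0$. Lemma 5, applied to $Z$ at $w_K$, therefore gives $\delta_+\le\|X^+-Z\|_{\mathcal X}+2B\gamma Lq$. By Young's inequality and the bound on $\gamma$,

$$\begin{aligned}
\delta_+^2&\le\Big(1+\frac\chi{16}\Big)\|X^+-Z\|_{\mathcal X}^2+\frac{68\,\beta\gamma^2L^2}{K\chi^2}\,q^2\\
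&\le\Big(1-\frac\chi{16}\Big)\delta^2-\frac\beta8q^2+8\beta\|\nabla F(w_0)\|^2 .
\end{aligned}$$

Multiply by $\tau=4\gamma^3L^2/\beta$ and add Lemma 2(a). The terms in $q^2$ cancel. Since $32\gamma^2L^2\le\frac14$,

$$F(w_K)+\tau\delta_+^2\le F(w_0)-\frac\gamma4\|\nabla F(w_0)\|^2+\Big(1-\frac\chi{16}\Big)\tau\delta^2 .$$

Summing over the cycles proves the first claim. Applying the PL inequality and unrolling proves the second. ∎

Lemma 5 also makes Theorem 1 explicit. If $h=h(w^*)>0$ and $\alpha(w^*)\le h/2$, then (4.3) holds with $H=2D\sqrt K/h$. With equality in (4.1), the contraction rate satisfies

$$\frac1\rho=\max\Big\{\frac{36L}\mu,\ \frac{256\,\Lambda K\theta^2G^2}{h^2}\Big\}.$$

We now compare three patterns. In each, a fraction $\theta$ of the clients is shared, divided equally among the sets $S$ that occur. We assume that each $s_S$ equals $s$ times the total weight of its samples, for a common $s>0$.

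**Scenario A (common clients).** Every shared client joins all groups, as in Scenarios 2 and 4 of [1]. All edges have weight $\theta s/(K-1)$.

**Scenario B (ring).** Every shared client joins two cyclically consecutive groups, as in Scenario 3 of [1], with $K\ge4$ even. The ring edges have weight $\theta s/2$.

**Scenario C (expander).** Every shared client joins the two ends of an edge of a 3-regular graph. At least $c_0|A|$ edges leave each set $A$ with $|A|\le K/2$. Such graphs exist for all large even $K$, with an absolute constant $c_0>0$ [22]. The edges have weight $\theta s/3$.

| Scenario | Expansion $h$ | Extra uploads per cycle | Extra uploads at which $h=\alpha$ |
|---|---|---|---|
| A | $K\theta s/(2K-2)$ | $(K-1)\theta M$ | $\Theta(KM\alpha/s)$ |
| B | $2\theta s/K$ | $\theta M$ | $\Theta(KM\alpha/s)$ |
| C | at least $c_0\theta s/6$ | $\theta M$ | $O(M\alpha/s)$ |

*Table 4.1: The three patterns. The last column applies when the required $\theta$ is below 1.*

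We make three observations.

(i) **Two groups per shared client suffice.** Scenario C matches the expansion of Scenario A up to a constant factor.

(ii) **The placement of the overlaps matters.** Scenario C reaches a given expansion with a factor of order $K$ fewer extra uploads than either other pattern.

(iii) **Random groups need few common clients.** In Scenario A, assign the unshared clients to groups independently and uniformly. Suppose that their average gradients $u_m$ at $w^*$ have norm at most $\zeta$. Then

$$r_k^U(w^*)=\frac KM\sum_{m\text{ unshared}}\Big(\mathbf 1_{m\in\sigma(k)}-\frac1K\Big)u_m,\qquad\text{so}\qquad\mathbb E\,\alpha(w^*)^2\le\frac{K^2\zeta^2}M .$$

By Markov's inequality and Theorem 3(a), $20K\zeta\sqrt M/s$ common clients give $\alpha_*=0$ with probability at least 0.99.

# Chapter 5: A Worked Example

We report no experiments, but one case can be solved by hand. Take $K=2$, $M=3$ and $\ell_\xi(w)=\frac12(w-\xi)^2$. The unshared clients of groups 1 and 2 hold the samples $a>0$ and $-a$. A common client holds $b>0$ and $-b$. Then $w^*=0$, $\alpha(0)=2a/3$ and $h(0)=b/3$.

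Under the even split and $0<\eta<1$, the models approach an oscillation between $\pm\eta\,\alpha(0)/(2-\eta)$, whatever the value of $b$. For a general split,

$$r_1^X(0)=-r_2^X(0)=-\tfrac13\big(2a+b(X_{b,1}-X_{-b,1})\big),\qquad\text{so}\qquad\alpha_*=\tfrac13\max\{0,\,2a-b\}.$$

If $b\ge2a$, Option Weights converges linearly. If $b<2a$, no rule makes all models converge to $w^*$ at a constant step size. The transition occurs exactly at $\alpha(0)=h(0)$, so the constant in Theorem 3(a) cannot be improved.

# Chapter 6: Conclusion

The contents of a data split can change the order of convergence of cyclic federated gradient descent. In the smooth, strongly convex setting with convex losses and fractional weights, all server models can converge exactly at a constant step size if and only if a balanced split exists. Clients then reach linear convergence by watching their own losses. The expansion of the overlap graph gives a sufficient condition for balance. It is within a factor of four of the worst-case threshold when each group has an unshared client.

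# Chapter 7: Future Scope

1) **Several local steps.** These add drift between clients within a round, which our analysis does not cover.

2) **End-of-cycle models.** Theorem 1(c) concerns the worst model in a cycle. Less overlap may suffice if only the last model matters.

3) **Very large models.** The spreads vanish when the shared gradients do not span $\mathbb R^d$. Theorems 1 and 2 still apply under their assumptions, but the size of $\alpha_*$ and $\alpha_{\mathcal W}$ in such models remains to be measured.

# Appendix: Proofs of the Lemmas

*Proof of Lemma 1.* The projections are non-expansive, and the unshared rows of $X-Z$ vanish. Hence

$$\|X^+-Z\|_{\mathcal X}^2\le\|X-Z\|_{\mathcal X}^2+2\beta T_1+\beta^2T_2,$$

where

$$T_1=\frac1{\eta K}\sum_k\big[(f_k^X-f_k^Z)(w_k)-(f_k^X-f_k^Z)(w_{k-1})\big],\qquad T_2=\sum_{\xi\text{ shared}}\frac{p_\xi\|\Delta_\xi\|^2}{\eta^2|S_\xi|}.$$

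Since $|\Delta_{\xi k}|\le\eta G\|g_k\|$, the definition of $\theta$ gives $T_2\le\theta G^2q^2$. Thus $\beta^2T_2\le\beta q^2/2$.

By the mean value theorem, there are points $y_k\in[w_{k-1},w_k]$ with

$$T_1=-\frac1K\sum_k\big\langle g_k,\ \nabla f_k^X(y_k)-\nabla f_k^Z(y_k)\big\rangle .$$

Put $z=\|\nabla f^Z(y)\|_K$. Smoothness gives $\|(\nabla f_k^Z(y_k))_k\|_K\le z+\gamma Lq$. Together with (4.2) and $3\gamma L\le\frac14$, this gives

$$T_1\le-q^2+q(e+z+3\gamma Lq)\le-\tfrac12q^2+(e+z)^2\le-\tfrac12q^2+2e^2+2z^2 .$$

Combining the bounds on $T_1$ and $T_2$ proves the lemma. ∎

*Proof of Lemma 2.* These estimates are standard; compare [5].

(a) By (3.1), $w_K=w_0-\gamma(\nabla F(w_0)+u)$ with $\|u\|\le\gamma Lq$. Since $F$ is $L$-smooth and $\gamma L\le1$,

$$F(w_K)\le F(w_0)-\frac\gamma2\|\nabla F(w_0)\|^2+\frac\gamma2\|u\|^2 .$$

(b) Expanding the square gives $\|w_K-w^*\|^2\le\|w_0-w^*\|^2-2\eta\sum_k\langle g_k,w_K-w^*\rangle$. Smoothness and convexity at $w_{k-1}$ give

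$$\langle g_k,w_K-w^*\rangle\ge f_k^Y(w_K)-f_k^Y(w^*)-\frac L2\gamma^2q^2 .$$

Sum over $k$ using (3.1).

(c) A convex $L$-smooth function $f$ satisfies

$$\|\nabla f(w)-\nabla f(w^*)\|^2\le2L\big(f(w)-f(w^*)-\langle\nabla f(w^*),w-w^*\rangle\big).$$

Average this over $f=f_k^Z$ and use $\nabla F(w^*)=0$. ∎

*Proof of Lemma 3.* Only Option Partition needs proof. Fix $k$, and let $\Sigma$ be the covariance matrix of $(Y_{\xi k})_{\xi\text{ shared}}$. Its off-diagonal entries are non-positive, and $\Sigma_{\xi\xi}\le X_{\xi k}$. For a real vector $u$ with entrywise absolute value $\tilde u$,

$$u^\top\Sigma u\le u^\top\Sigma u+\tilde u^\top\Sigma\tilde u\le2\sum_\xi X_{\xi k}u_\xi^2 .$$

Apply this to each coordinate of the vectors $Kp_\xi\nabla\ell_\xi(w_0)$. Since $\mathbb EY=X$,

$$\mathbb E\|\nabla f_k^Y(w_0)-\nabla f_k^X(w_0)\|^2\le2K^2G^2\sum_{\xi\text{ shared}}p_\xi^2X_{\xi k}.$$

Averaging over $k$ proves the claim. ∎

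*Proof of Lemma 4.* We first pass from cuts to vectors by the classical level-set and projection arguments; compare [21]. Write $h=h(w)$. For $x\in\mathbb R^K$ with mean $\bar x$,

$$\sum_{k<l}c_{kl}|x_k-x_l|\ge h\sum_k|x_k-\bar x| .$$

For an indicator vector this is the definition of $h$. A general $x$ is a constant plus a non-negative combination of indicators of nested sets. The left side is additive over this decomposition and the right side is subadditive, so the inequality follows.

Given $\lambda_1,\dots,\lambda_K\in\mathbb R^d$, apply it to $x_k=\langle u,\lambda_k\rangle$ and average over unit vectors $u$. This gives

$$\sum_{k<l}c_{kl}\|\lambda_k-\lambda_l\|\ge h\sum_k\|\lambda_k-\bar\lambda\|\ge\sum_k\langle\lambda_k,v_k\rangle .$$

The left side is the support function of the compact convex set

$$\Big\{\Big(\sum_{l\ne k}t_{kl}\Big)_k:\ t_{kl}=-t_{lk}\in\mathbb R^d,\ \|t_{kl}\|\le c_{kl}\Big\}.$$

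Hence $v_k=\sum_{l\ne k}t_{kl}$ for some such flow $t$.

It remains to realize this flow by moving data. The set

$$\Big\{\sum_{\xi:S_\xi=S}p_\xi\phi_\xi\nabla\ell_\xi(w):\ |\phi_\xi|\le1\Big\}$$

has support function at least $s_S$ on unit vectors, so it contains the centred ball of radius $s_S$. For distinct $k,l\in S$ we can therefore choose $\phi_\xi^{kl}=-\phi_\xi^{lk}\in[-1,1]$ representing $s_St_{kl}/c_{kl}$, read as 0 if $c_{kl}=0$. For $S_\xi=S$ and $k\in S$, set

$$Z_{\xi k}=\frac1{|S|}+\frac1{|S|(|S|-1)}\sum_{l\in S\setminus\{k\}}\phi_\xi^{kl}.$$

The rows sum to 1 and the entries lie in $[0,2/|S|]$, so $Z\in\mathcal X$. By the definition of $c_{kl}$, we have $r_k^Z(w)-r_k^U(w)=\sum_{l\ne k}t_{kl}=v_k$. ∎

*Proof of Lemma 5.* We use Robinson's mixing argument [20]. Let $\varepsilon=\max_k\|r_k^X(w)\|$, which we may assume is positive. Lemma 4, with $v=-\frac h{2\varepsilon}r^X(w)-r^U(w)$, gives $Z\in\mathcal X$ with $r^Z(w)=-\frac h{2\varepsilon}r^X(w)$. For $t=2\varepsilon/(2\varepsilon+h)$, the split $(1-t)X+tZ$ is balanced at $w$. Its distance from $X$ is at most $tD\le2D\varepsilon/h$. ∎
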